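\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx,pifont}
\usepackage[textwidth=6in,textheight=9in]{geometry}

\newcommand{\bA}{\mathbf{A}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}} \newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}} \newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}} \newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}} \newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Go}{\textnormal{\textsc{Go}}}
\newcommand{\Ipu}{\textnormal{\textsc{Ipu}}}
\newcommand{\step}[2]{\overset{\text{\ding{#1}}}{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}[section]
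\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Approximation Guarantee\\ for Feature Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the approximation theorem of Tian, Nie and Li for feature sparse PCA (FSPCA). Their theorem bounds the relative error of a sorting algorithm by $\min\{dG_1/k,\,dG_2/m\}$, where $G_1$ and $G_2$ measure spectral decay. They obtain each of the two terms from its own auxiliary optimization problem. We instead place the output and the optimum in one explicit interval and compare its endpoints. This gives the single bound $dG_1/(k+dG_1)$, which implies both terms, is always below $1$, and is attained. We also give short proofs of the other two theorems of Tian, Nie and Li, on global optimality and on monotone ascent.
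\end{abstract}

\section{Introduction}

Consider a covariance matrix $\bA\in\mathbb{R}^{d\times d}$, and suppose that $m$ principal components must be built from only $k$ of the $d$ features. The relevant notion of sparsity is that of Vu and Lei.

\begin{definition}[Subspace sparsity, \cite{vu}]
The sparsity of the column space of $\bW\in\mathbb{R}^{d\times m}$ is the number $\|\bW\|_{2,0}$ of non-zero rows of $\bW$.
\end{definition}

FSPCA asks for the largest explained variance subject to $\|\bW\|_{2,0}\le k$ (Problem \eqref{eq:fspca}). Tian, Nie and Li \cite{tnl} select the features by sorting the diagonal of the best rank-$m$ approximation $\bA_m$. Their approximation theorem bounds the relative error of this rule for every covariance. We treat it as their main theorem, since it contains their exact result for $\rank(\bA)\le m$ as a special case.

The analysis in \cite{tnl} is elementary, but three parts of it can be avoided.
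(1) It divides an additive error by the unknown optimum, and then needs two separate lower bounds on that optimum.
(2) For one of them it solves a second FSPCA instance, with sparsity $m$ in place of $k$.
(3) It proves the accompanying ascent theorem through von Neumann's trace inequality and the eigenvalues of a matrix product.

In this paper, we argue as follows. Write $\bA=\bA_m+\bR$. Let $\tau$ be the sum of the $k$ largest diagonal entries of $\bA_m$, and let $\delta$ be the sum of the $m$ largest eigenvalues of $\bR$. Then
\[
\tau\ \le\ \text{value of the output}\ \le\ \text{optimal value}\ \le\ \tau+\delta ,
\]
so the relative error is at most $\delta/(\tau+\delta)$. By averaging, $\tau+\delta\ge\frac kd\Tr(\bA_m)+\frac md\Tr(\bR)$. Both bounds of \cite{tnl} can be read off from this one denominator.

\paragraph{Contributions.} The paper has three parts:
\begin{enumerate}
\item We prove the approximation theorem, in a stronger form, by the argument above (Theorem \ref{thm:approx}). Appendices \ref{app:go} and \ref{app:approx} contain the whole proof and assume nothing beyond the spectral theorem.
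\item We prove the ascent theorem (Theorem \ref{thm:ascent}) from a second splitting of $\bA$, and we recover the two approximation corollaries of \cite{tnl}.
\item We show that the stronger bound is attained for every $k\ge m\ge2$ and suitable $d$ (Claim \ref{claim:sharp}).
\end{enumerate}

\paragraph{Notations.} Matrices and vectors are set in boldface, and $\bM\succeq0$ means that $\bM$ is symmetric positive semi-definite. We write
\[
f_{\bM}(\bW)=\Tr(\bW^\top\bM\bW),\qquad
\tau(\bM)=\text{the sum of the $k$ largest diagonal entries of }\bM .
\]
The value $f_{\bM}(\bW)$ is linear in $\bM$ and is non-negative if $\bM\succeq0$. The eigenvalues of $\bA$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\bu_i$, and $\bA_m=\sum_{i\le m}\lambda_i\bu_i\bu_i^\top$. The Moore--Penrose inverse is $\bM^\dagger$, and $\mathbf{1}_{\mathcal I}$ is the indicator vector of an index set $\mathcal I$. Ties among eigenvalues or diagonal entries may be broken arbitrarily.

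\section{Prior Work}

\paragraph{Sparse Principal Components.}
FSPCA is NP-hard already for $m=1$ \cite{mwa}. For that case, Papailiopoulos, Dimakis and Korokythakis \cite[Theorem 1]{pdk} solve the problem on a low-rank approximation, bound the additive loss, and divide it by two different lower bounds on the optimum. The splitting of $\bA$ into its leading part and a residual, which we keep, is already used there.

\paragraph{Sparse Principal Subspace.}
The closest work is \cite{tnl}, whose proof has the same shape for general $m$. Both algorithms below come from that paper. So do the observation that a rank-$m$ instance reduces to maximizing a trace, the additive error $\delta$, and the estimate $\tau\ge\frac kd\Tr(\bA_m)$. Our addition is that these facts give a stronger bound directly, and that the stronger bound makes the second branch of their proof unnecessary. A later version appeared as \cite{tnwl}. We have not examined its proofs, and our comparisons refer to the arXiv text \cite{tnl}.

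Subsequent papers study other methods for the same problem. These include exact algorithms for fixed rank \cite{delpia}, convex relaxations \cite{dmw}, and greedy and local search \cite{lixie}. Bertsimas and Lahlou Kitane \cite{blk} use binary optimization, and they too bound the objective by the trace on the support. We know of no earlier simplification of the proof in \cite{tnl}.

\paragraph{Nystr\"om Approximation.}
The proxy matrix in the iterative algorithm of \cite{tnl} is a Nystr\"om approximation of $\bA$. Its expression through an orthogonal projector is standard; see Tropp et al.\ \cite[Proposition A.2]{tyuc}, who point to earlier work of Gittens, and Epperly \cite[Section 2.5]{epperly}. Claim \ref{claim:proxy} is this known fact, which we reprove for completeness.

\section{Problem Setup}

Throughout, $\bA\succeq0$ is a $d\times d$ matrix and $1\le m\le k\le d$. The FSPCA problem is
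\begin{equation}\label{eq:fspca}
\max_{\bW\in\mathbb{R}^{d\times m}} f_{\bA}(\bW)
\quad\text{subject to}\quad \bW^\top\bW=\bI_m,\quad\|\bW\|_{2,0}\le k .
\end{equation}
We call $\bW$ \emph{feasible} if it satisfies both constraints, and we let $\bW_*$ be any maximizer. Approximation ratios are defined only for $\bA\ne0$. If $\bA=0$, every feasible point is optimal.

\section{Optimization Strategies}

This section recalls the two algorithms of \cite{tnl}, each with the one fact about it that we need.

\subsection{GO: Sorting the Diagonal of a Low-Rank Matrix}

\begin{algorithm}[H]
\caption{$\Go(\bP)$, for $\bP\succeq0$ with $\rank(\bP)\le m$ \cite{tnl}}
\begin{algorithmic}[1]
\State Find the positions $i_1,\dots,i_k$ of the $k$ largest diagonal entries of $\bP$.
\State Form the selection matrix $\bS=[\mathbf{e}_{i_1},\dots,\mathbf{e}_{i_k}]$ from the standard basis vectors.
\State Let the columns of $\bV$ be $m$ leading orthonormal eigenvectors of $\bS^\top\bP\bS$.
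\State \Return $\bS\bV$.
\end{algorithmic}
\end{algorithm}

The output is feasible by construction. The next statement is the global optimality theorem of \cite{tnl}, with the optimal value written out. It is proved in Appendix \ref{app:go}.

\begin{theorem}\label{thm:go}
If $\bP\succeq0$ and $\rank(\bP)\le m$, then every feasible $\bW$ satisfies
\[
f_{\bP}(\bW)\ \le\ \tau(\bP)\ =\ f_{\bP}(\Go(\bP)).
\]
\end{theorem}

\subsection{IPU: Sorting the Diagonal of a Proxy}

\begin{algorithm}[H]
\caption{One step $\bW_t\mapsto\bW_{t+1}$ of $\Ipu$ \cite{tnl}}
\begin{algorithmic}[1]
\State Form the proxy $\bP_t=\bA\bW_t(\bW_t^\top\bA\bW_t)^\dagger\bW_t^\top\bA$.
\State Let $\bS_t$ be the selection matrix of the $k$ largest diagonal entries of $\bP_t$.
\State Let the columns of $\bV_t$ be $m$ leading orthonormal eigenvectors of $\bS_t^\top\bA\bS_t$.
\State \Return $\bW_{t+1}=\bS_t\bV_t$.
\end{algorithmic}
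\end{algorithm}

Our statements hold at every step, so the stopping rule plays no role. Like $\bA_m$, the proxy leaves a positive semi-definite residual (Appendix \ref{app:ascent}).

\begin{claim}\label{claim:proxy}
We have $\bP_t\succeq0$, $\rank(\bP_t)\le m$, $\bA-\bP_t\succeq0$ and $(\bA-\bP_t)\bW_t=0$.
\end{claim}

\section{Theoretical Justification}

Both guarantees in this section come from applying Theorem \ref{thm:go} to a splitting $\bA=\bP+\bR$ with $\bR\succeq0$. Taking $\bP=\bA_m$ gives approximation, and taking $\bP=\bP_t$ gives ascent.

\subsection{Approximation Guarantee}

Let $r=\min\{\rank(\bA),2m\}$. The decay constants of \cite{tnl} are
\[
G_1=\frac{\delta}{\Tr(\bA_m)},\qquad G_2=\frac{\delta}{\Tr(\bA)},
\qquad\text{where}\quad \delta=\sum_{i=m+1}^{r}\lambda_i
\]
and an empty sum is zero. The following theorem is proved in Appendix \ref{app:approx}.

\begin{theorem}[Main theorem]\label{thm:approx}
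Let $\bA\ne0$, $\bW_m=\Go(\bA_m)$ and $\varepsilon=1-f_{\bA}(\bW_m)/f_{\bA}(\bW_*)$. Then
\[
0\ \le\ \varepsilon\ \le\ \frac{dG_1}{k+dG_1}\ \le\ \min\left\{\frac{dG_1}{k},\ \frac{dG_2}{m}\right\}.
\]
\end{theorem}

\begin{remark}
Deleting the term $dG_1/(k+dG_1)$ leaves exactly the theorem of \cite{tnl}. The minimum on the right can exceed $1$, in which case it gives no information. The new term is always less than $1$.
\end{remark}

The corollary of \cite{tnl} for power-law spectra follows with an explicit constant (Appendix \ref{app:zipf}).

\begin{corollary}[Zipf-like spectrum]\label{cor:zipf}
Let $\lambda_i=ci^{-s}$ for $1\le i\le2m$, where $c>0$ and $s>1$. If $\eta>0$ and $k\ge d/(\eta m^{s-1})$, then $\varepsilon\le\eta$.
\end{corollary}

\subsection{Convergence Guarantee}

The ascent theorem of \cite{tnl} reads as follows. It is proved in Appendix \ref{app:ascent}.

\begin{theorem}\label{thm:ascent}
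If $\bW_t$ is feasible, as it always is for $t\ge1$, then $f_{\bA}(\bW_t)\le f_{\bA}(\bW_{t+1})$.
\end{theorem}

\begin{remark}
Feasibility of $\bW_0$ is implicit in \cite{tnl}, and it is necessary for $t=0$. For $m=k=1$ and $\bA=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, the dense start $(1,1)^\top/\sqrt2$ has value $3$, while every feasible point has value $2$.
\end{remark}

Since $\bW_m$ is feasible and feasible points have value at most $f_{\bA}(\bW_*)$, Theorems \ref{thm:approx} and \ref{thm:ascent} immediately give the next statement.

\begin{corollary}
Let $\bA\ne0$ and start $\Ipu$ at $\Go(\bA_m)$. Then the objective values converge, and the relative error of every iterate obeys the bounds of Theorem \ref{thm:approx}.
\end{corollary}

\section{Discussion}

This section compares the two analyses and then examines how much the new bound loses.

\subsection{What Has Been Removed}

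The main change is the denominator. In \cite{tnl} the error is bounded by $\delta/f_{\bA}(\bW_*)$, and each lower bound on $f_{\bA}(\bW_*)$ requires a good feasible point. Here it is bounded by $\delta/(\tau+\delta)$. This denominator is at least as large, and it is an explicit sum of sorted numbers, so averaging is enough to estimate it. Table \ref{tab:compare} lists the other changes.

\begin{table}[ht]
\centering
\caption{Ingredients of the two analyses.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Result & Proof in \cite{tnl} & Proof here\\
\midrule
Theorem \ref{thm:go} & The case $k=m$, then equivalent problems over principal submatrices & The same idea, as one comparison of projectors\\
Theorem \ref{thm:approx} & Additive error, then a lower bound from the instance $(\bA,m)$ and another from $(\bA_m,k)$ & One chain of inequalities, then averaging\\
Theorem \ref{thm:ascent} & Spectrum of a matrix product and von Neumann's inequality & The projector form of the proxy\\
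Corollary \ref{cor:zipf} & Three lemmas, with integral estimates & One termwise estimate\\
\bottomrule
\end{tabularx}
\end{table}

The work \cite{tnl} also notes that $\Ipu$ is a minorize--maximize method. Our proof of Theorem \ref{thm:ascent} is that argument, with Claim \ref{claim:proxy} supplying the minorant.

\subsection{On the Sharpness of the Bound}

The middle bound of Theorem \ref{thm:approx} can hold with equality (Appendix \ref{app:sharp}).

\begin{claim}\label{claim:sharp}
Let $2\le m\le k\le n$ be integers, $d=mn$ and $0\le g<1-1/m$. There is an $\bA\succeq0$ with $G_1=g$ such that $\varepsilon=dG_1/(k+dG_1)$ for some way of breaking ties in $\Go$.
\end{claim}

\begin{remark}
For other parameters, cruder bounds can be better. Lemma \ref{lem:fan} gives $f_{\bA}(\bW_*)\le\Tr(\bA_m)\le m\lambda_1$. Inequalities \eqref{eq:chain} and \eqref{eq:avg} give $f_{\bA}(\bW_m)\ge\frac kd\Tr(\bA_m)$, and clearly $f_{\bA}(\bW_m)\ge m\lambda_d$. Hence $\varepsilon\le\min\{1-k/d,\ 1-\lambda_d/\lambda_1\}$. We recall these two terms from the later version \cite{tnwl} and do not claim them as new.
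\end{remark}

\section{Conclusion}

The output of $\Go(\bA_m)$ and the optimum of FSPCA have values in the same interval $[\tau,\tau+\delta]$. Comparing its endpoints proves the approximation theorem of Tian, Nie and Li in one pass, and it replaces their two bounds by a single stronger one. Their ascent theorem follows by using the Nystr\"om splitting of the covariance in place of the spectral one.

\begin{thebibliography}{99}

\bibitem{blk} D.~Bertsimas and D.~Lahlou Kitane. Sparse PCA: a geometric approach. arXiv:2210.06590, 2022.

\bibitem{delpia} A.~Del Pia. Sparse PCA on fixed-rank matrices. arXiv:2201.02487, 2022.

\bibitem{dmw} S.~S. Dey, M.~Molinaro, and G.~Wang. Solving sparse principal component analysis with global support. arXiv:2010.11152, 2020.

\bibitem{epperly} E.~N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.

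\bibitem{fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proceedings of the National Academy of Sciences}, 35(11):652--655, 1949.

\bibitem{lixie} Y.~Li and W.~Xie. Beyond symmetry: Best submatrix selection for the sparse truncated SVD. arXiv:2105.03179, 2021.

\bibitem{mwa} B.~Moghaddam, Y.~Weiss, and S.~Avidan. Spectral bounds for sparse PCA: Exact and greedy algorithms. In \emph{Advances in Neural Information Processing Systems}, pages 915--922, 2006.

\bibitem{pdk} D.~Papailiopoulos, A.~Dimakis, and S.~Korokythakis. Sparse PCA through low-rank approximations. In \emph{International Conference on Machine Learning}, pages 747--755, 2013. arXiv:1303.0551.

\bibitem{tnl} L.~Tian, F.~Nie, and X.~Li. Learning feature sparse principal subspace. arXiv:1904.10155, 2019.

\bibitem{tnwl} L.~Tian, F.~Nie, R.~Wang, and X.~Li. Learning feature sparse principal subspace. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

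\bibitem{tyuc} J.~A. Tropp, A.~Yurtsever, M.~Udell, and V.~Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. arXiv:1706.05736, 2017.

\bibitem{vu} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{The Annals of Statistics}, 41(6):2905--2947, 2013.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:go}}\label{app:go}

\begin{proof}
Let $\bD$ be the diagonal projector onto $k$ coordinates that include all non-zero rows of $\bW$. The range of the orthogonal projector $\bW\bW^\top$ lies in that of $\bD$, so $\bD-\bW\bW^\top\succeq0$. As $\bP\succeq0$,
\[
f_{\bP}(\bW)=\Tr(\bP\bW\bW^\top)\le\Tr(\bP\bD)\le\tau(\bP).
\]
The value $f_{\bP}(\Go(\bP))$ is the sum of the $m$ largest eigenvalues of $\bS^\top\bP\bS$. This matrix is positive semi-definite of rank at most $m$, so that sum is its trace, which is $\tau(\bP)$.
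\end{proof}

\section{Proof of Approximation Guarantee}\label{app:approx}

We use the variational principle behind ordinary PCA, as \cite{tnl} does. Its standard proof is included.

\begin{lemma}[Ky Fan \cite{fan}]\label{lem:fan}
If $\bM$ is symmetric with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and $\bV^\top\bV=\bI_m$, then $f_{\bM}(\bV)\le\mu_1+\dots+\mu_m$.
\end{lemma}

\begin{proof}
For a corresponding orthonormal eigenbasis $\mathbf{x}_i$, the weights $p_i=\|\bV^\top\mathbf{x}_i\|^2$ lie in $[0,1]$ and sum to $m$. Hence $f_{\bM}(\bV)=m\mu_m+\sum_i(\mu_i-\mu_m)p_i\le m\mu_m+\sum_{i\le m}(\mu_i-\mu_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Put $\bP=\bA_m$, $\bR=\bA-\bP$ and $\tau=\tau(\bP)$. The eigenvalues of $\bR$ are $\lambda_{m+1},\dots,\lambda_d$ and $m$ zeros. So $\bR\succeq0$, and its $m$ largest eigenvalues sum to $\delta$. Therefore
\begin{equation}\label{eq:chain}
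\tau\step{172}{=}f_{\bP}(\bW_m)
\step{173}{\le}f_{\bA}(\bW_m)
\step{174}{\le}f_{\bA}(\bW_*)
=f_{\bP}(\bW_*)+f_{\bR}(\bW_*)
\step{175}{\le}\tau+\delta ,
\end{equation}
where \ding{172} is Theorem \ref{thm:go}; \ding{173} holds as $\bR\succeq0$; \ding{174} holds as $\bW_m$ is feasible; \ding{175} is Theorem \ref{thm:go} for $\bP$ and Lemma \ref{lem:fan} for $\bR$.

The $j$ largest of $d$ numbers sum to at least $j/d$ times the total. Thus
\begin{equation}\label{eq:avg}
d\tau\ge k\Tr(\bP)>0,\qquad d\delta\ge m\Tr(\bR).
\end{equation}
By \eqref{eq:chain} and \eqref{eq:avg},
\[
0\le\varepsilon\le\frac{\delta}{\tau+\delta}\le\frac{d\delta}{k\Tr(\bP)+d\delta}=\frac{dG_1}{k+dG_1}.
\]
The denominator $k\Tr(\bP)+d\delta$ is at least $k\Tr(\bP)$, which gives $dG_1/k$. It is also at least $m\Tr(\bP)+m\Tr(\bR)=m\Tr(\bA)$, which gives $dG_2/m$.
\end{proof}

\section{Proof of Convergence Guarantee}\label{app:ascent}

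\begin{proof}[Proof of Claim \ref{claim:proxy}]
Let $\bY=\bA^{1/2}\bW_t$. The orthogonal projector onto its range is $\bQ=\bY(\bY^\top\bY)^\dagger\bY^\top$, and
\[
\bP_t=\bA^{1/2}\bQ\bA^{1/2},\qquad \bA-\bP_t=\bA^{1/2}(\bI_d-\bQ)\bA^{1/2}.
\]
The four assertions follow from $\bQ\succeq0$, $\rank(\bQ)\le m$, $\bI_d-\bQ\succeq0$ and $(\bI_d-\bQ)\bY=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ascent}]
Run $\Go(\bP_t)$ with the selection $\bS_t$, and call its output $\bS_t\widetilde{\bV}$. Then
\[
f_{\bA}(\bW_t)\step{172}{=}f_{\bP_t}(\bW_t)
\step{173}{\le}f_{\bP_t}(\bS_t\widetilde{\bV})
\step{174}{\le}f_{\bA}(\bS_t\widetilde{\bV})
\step{175}{\le}f_{\bA}(\bS_t\bV_t)=f_{\bA}(\bW_{t+1}),
\]
where \ding{172} and \ding{174} hold by Claim \ref{claim:proxy}; \ding{173} is Theorem \ref{thm:go}; \ding{175} is Lemma \ref{lem:fan} for $\bS_t^\top\bA\bS_t$, whose $m$ largest eigenvalues sum to $f_{\bA}(\bS_t\bV_t)$.
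\end{proof}

\section{Proof of Corollary \ref{cor:zipf}}\label{app:zipf}

\begin{proof}
We have $G_1\le m\lambda_{m+1}/\lambda_1\le m^{1-s}$, so Theorem \ref{thm:approx} gives $\varepsilon\le dG_1/k\le\eta$.
\end{proof}

\section{Proof of Claim \ref{claim:sharp}}\label{app:sharp}

\begin{proof}
Split the coordinates into blocks $\mathcal B_1,\dots,\mathcal B_m$ of size $n$, and fix $\mathcal T\subseteq\mathcal B_1$ of size $k$. Since $m\le k$, there is a matrix $\bZ$ with $m-1$ orthonormal columns that are supported on $\mathcal T$ and orthogonal to $\mathbf{1}_{\mathcal T}$. Let $\gamma=gm/(m-1)<1$, and set
\[
\bP=\frac1n\sum_{j=1}^m\mathbf{1}_{\mathcal B_j}\mathbf{1}_{\mathcal B_j}^\top,
\qquad \bA=\bP+\gamma\bZ\bZ^\top .
\]
Here $\bP$ is an orthogonal projector of rank $m$ and $\bP\bZ=0$. Hence $\bA_m=\bP$, $\delta=(m-1)\gamma=gm$ and $G_1=g$.

Every diagonal entry of $\bP$ equals $1/n$. So $\tau=k/n$, and $\Go$ may take all $k$ indices from $\mathcal B_2$. Then $\bZ^\top\bW_m=0$ and $f_{\bA}(\bW_m)=\tau$. On the other hand, the feasible matrix $[\mathbf{1}_{\mathcal T}/\sqrt k,\ \bZ]$ has value $\tau+\delta$, which is optimal by \eqref{eq:chain}. Therefore $\varepsilon=gm/(k/n+gm)=dg/(k+dg)$.
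\end{proof}

\end{document}
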